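# Eliminable Operators in Navigational Querying on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher et al. compared the 26 graph query languages obtained from union, composition and identity by adding any of intersection, difference, projection, coprojection, converse and diversity. They found that, with projection and without intersection, converse adds path queries but no boolean queries. We ask which other operators behave in this way, admitting every isomorphism-invariant operator on binary relations over a node set. Call an operator *eliminable* over a language if adding it yields no new boolean query over any vocabulary. For the 14 languages without diversity, on graphs that may be infinite, we determine all eliminable operators: they are the operators already expressible, with the help of converse in the known cases. For each of the 12 languages with diversity, we construct an eliminable operator that is not expressible, even with converse and even on finite graphs. In particular, Tarski's calculus of relations has a proper extension by a first-order operator with exactly the same boolean queries.

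## 1 Introduction

A navigational query on a graph combines edge relations by means of operators on binary relations. Such an expression can be read as a *path query*, which returns a relation, or as a *boolean query*, which reports whether that relation is nonempty. Fletcher, Gyssens, Leinders, Surinx, Van den Bussche, Van Gucht, Vansummeren and Wu [10] compared the natural fragments of the calculus of relations under both readings. Their two Hasse diagrams differ for one reason. In a language with projection and without intersection, converse can be removed from every boolean query, although it cannot be removed from every path query.

This collapse was found among six standard features. Would a longer list have revealed others? We admit *all* operators, with no assumption of definability, and ask which of them can be added to a language, and nested freely, without adding a boolean query. We call these operators *eliminable*. They can all be added at once, so they form the largest extension of the language by operators that leaves its boolean queries unchanged.

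Our contribution is to show that the answer depends on a single feature, the diversity relation $\mathit{di}$.

- Without diversity, converse elimination is the only collapse (Theorem 4.1). Here graphs may be infinite, as in [10].
- With diversity, every language has an eliminable operator that cannot be expressed even after adding converse (Theorem 5.1). This holds on finite graphs as well.

Some of the new operators are simple. For instance, $\mathit{di}\cup(R\cap S)$ is eliminable over every language with projection and diversity but no intersection. The least expected case is the full calculus of relations, which has the power of three-variable logic $\mathrm{FO}^3$ [18]. Over binary vocabularies, we obtain a first-order formula $\varphi(x)$ that needs more than three variables, although every $\mathrm{FO}^3$ sentence using $\varphi$ as an extra predicate is equivalent to an ordinary $\mathrm{FO}^3$ sentence.

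The two theorems need different methods. For the first, we must recover an expression for an operator from expressions for the boolean queries in which it occurs. Marking an output pair with a fresh label does not suffice in general, because the mark acts as a pair of constants. We therefore build graphs in which the mark is hidden among many similar ones. For the second theorem, in the presence of intersection, we use diversity to confine an operator to a few small graphs, where there is no room to hide a mark. We then analyze all expansions of these graphs.

Later work on the languages of [10] has treated indistinguishability [11], transitive closure [16], and boolean queries given by containments [17], each time for a fixed list of operators. To our knowledge, the question above has not been considered. The closest results are van Benthem's description of the first-order operators safe for bisimulation [3], and the description of the homomorphism-safe terms of the calculus by Bogaerts et al. [6]. Our result for coprojection with converse is essentially a two-way version of van Benthem's theorem. Its proof uses unravellings, as he does and as is done for unary negation [8]. The languages with difference, and those with intersection but no converse, need other constructions. Van Benthem, ten Cate and Väänänen [4] prove maximality theorems for $\mathrm{FO}^3$ at the level of sentences. Our result shows that its sentences do not determine its operators.

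It is well known that a relation on a finite structure can be first-order definable without being $\mathrm{FO}^3$-definable [1, 2]. Our graph for the full calculus is of this kind. It is a multipede in the style of [7, 14], built on the Möbius–Kantor configuration. Fuhlbrück, Köbler and Verbitsky [12] study the graphs arising from such configurations and determine when three-variable logic with counting identifies them. We need the further property that *every expansion* of the graph is identified, without counting or converse.

Section 2 gives the definitions and Section 3 collects the tools. Sections 4 and 5 treat the languages without and with diversity. Section 6 lists open questions.

## 2 Preliminaries

A *graph* $G$ over a finite vocabulary of labels consists of a nonempty, possibly infinite, node set $V(G)$ and a relation $G(R)\subseteq V(G)^2$ for each label $R$. Connectedness and treewidth refer to the underlying undirected graph.

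The expressions of the language $\mathcal N$ are built from labels, $\emptyset$ and the identity relation $\mathit{id}$ by composition $\circ$ and union $\cup$. The *nonbasic features* are:

- diversity $\mathit{di}=V(G)^2-\mathit{id}$;
- converse ${}^{-1}$, intersection $\cap$ and difference $-$;
- the projections $\pi_1(e)=\{(x,x)\mid\exists y\,(x,y)\in e\}$ and $\pi_2(e)=\{(y,y)\mid\exists x\,(x,y)\in e\}$, counted as one feature $\pi$;
- the coprojections $\bar\pi_i(e)=\mathit{id}-\pi_i(e)$, counted as one feature $\bar\pi$.

Adding a set $F$ of features gives the language $\mathcal N(F)$, and $\overline F$ denotes the set of features expressible in it. The *calculus of relations* is $\mathcal N(-,{}^{-1},\mathit{di})$. We write $\top$ for $\mathit{id}\cup\mathit{di}$. A *test* is an expression whose value is always contained in $\mathit{id}$. It *holds at* $x$ if its value contains $(x,x)$.

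By [10, Theorem 5.2], there are 26 languages up to equivalence for path queries. The 14 without diversity are

$$\mathcal N,\quad \mathcal N({}^{-1}),\quad \mathcal N(\pi),\quad \mathcal N(\pi,{}^{-1}),\quad \mathcal N(\bar\pi),\quad \mathcal N(\bar\pi,{}^{-1}),$$

$$\mathcal N(\cap),\quad \mathcal N(\cap,\pi),\quad \mathcal N(\cap,\bar\pi),\quad \mathcal N(-),\quad \mathcal N(-,\pi),$$

$$\mathcal N(\cap,{}^{-1}),\quad \mathcal N(\cap,\bar\pi,{}^{-1}),\quad \mathcal N(-,{}^{-1}).$$

Two expressions are *boolean equivalent* if they are nonempty on the same graphs.

An $n$-ary *operator* $O$ assigns to each graph $G$ over the labels $\bar R=R_1,\dots,R_n$ a relation $O(G)\subseteq V(G)^2$, invariantly under isomorphism. Like $\mathit{di}$ and $\bar\pi$, it may depend on the node set. The expression $O(e_1,\dots,e_n)$ is evaluated by applying $O$ to $(V(G);e_1(G),\dots,e_n(G))$. We abbreviate $O(\bar R)$ to $O$.

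**Definition 2.1.** An operator $O$ is *expressible* in $\mathcal N(F)$ if some $f\in\mathcal N(F)$ satisfies $f(G)=O(G)$ for all $G$. It is *eliminable* over $\mathcal N(F)$ if every expression of $\mathcal N(F\cup\{O\})$, over any vocabulary, is boolean equivalent to an expression of $\mathcal N(F)$. The language $\mathcal N(F)$ is *maximal* if every operator eliminable over it is expressible in it.

**Proposition 2.2** ([10, Proposition 4.2]). *If $\pi\in\overline F$ and $\cap\notin\overline F$, then converse is eliminable over $\mathcal N(F)$.*

**Remark 2.3.** In [10], the node set is the active domain. For statements made over all vocabularies this makes no difference. Any node set becomes the active domain when a spare label is interpreted as $\mathit{id}$, and that label can afterwards be replaced by $\mathit{id}$ in the expressions.

## 3 Tools to study eliminability

### 3.1 Substitution and locality

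Let $e$ be an expression with a distinguished label $Q$. We write $e[f]$ for the result of substituting $f$ for $Q$. Substitution preserves boolean equivalence.

**Lemma 3.1.** *Let $\mathcal O$ be a set of operators. Suppose that $e[O]$ is boolean equivalent to an expression of $\mathcal N(F)$ for all $O\in\mathcal O$ and $e\in\mathcal N(F)$. Then so is every expression of $\mathcal N(F\cup\mathcal O)$.*

*Proof.* We use induction on the nesting depth of operators from $\mathcal O$. Replace the arguments of their outermost occurrences by fresh labels. Remove these occurrences one at a time by the hypothesis, treating the remaining ones as labels. Putting the arguments back gives an expression of smaller depth. ∎

Thus it suffices to check eliminability on expressions $e[O]$, and eliminable operators can be added simultaneously. From now on, $S$, $T$ and $U$ are labels outside $\bar R$ whenever an arbitrary operator $O$ is under discussion.

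**Lemma 3.2.** *Let $O$ be eliminable over $\mathcal N(F)$. Then $O$ is first-order definable. If $\mathit{di}\notin F$, then $O$ is* local*: $O(G\uplus H)=O(G)\cup O(H)$ for disjoint unions.*

*Proof.* Let $e\in\mathcal N(F)$ be boolean equivalent to $S\circ O\circ T$. With $S=\{(a,a)\}$ and $T=\{(b,b)\}$, the expression $e$ is nonempty exactly when $(a,b)\in O$. This is a first-order condition on $(a,b)$.

Without diversity, $e$ is nonempty on a disjoint union exactly when it is nonempty on one of the parts. It is empty on a part that misses $a$ or $b$. Locality follows. ∎

Let $G_0$ be the disjoint union of two copies of each countable graph over $\bar R$, finite ones included, taken up to isomorphism. Let $G_*$ be an $\omega$-saturated elementary extension of $G_0$.

**Lemma 3.3.** *Let $\mathit{di}\notin F$ and let $O$ be eliminable over $\mathcal N(F)$. Either of the following implies that $O$ is expressible in $\mathcal N(F)$.*

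1. *Some $f\in\mathcal N(F)$ satisfies $f(G_0)=O(G_0)$.*
2. *Each pair in $O(G_*)$ belongs to $f(G_*)$ for some $f\in\mathcal N(F)$ with $f(G_*)\subseteq O(G_*)$.*

*Proof.* In case 1, $f$ and $O$ agree on countable graphs by locality, and hence on all graphs by the Löwenheim–Skolem theorem. In case 2, finitely many of the expressions $f$ cover $O(G_*)$, by saturation. Their union satisfies condition 1, since the extension is elementary. ∎

### 3.2 Patterns

A *pattern* $(P,u,v)$ is a finite graph with two distinguished nodes, possibly equal. On a graph $G$ it returns the pairs $(h(u),h(v))$, where $h$ ranges over the homomorphisms $P\to G$. Below, paths and trees have no loops or parallel edges, and may consist of one node.

**Lemma 3.4.** *Each language in the table expresses exactly the finite unions of the patterns listed beside it.*

| Language | Patterns $(P,u,v)$ |
|---|---|
| $\mathcal N$ | $P$ is a directed path from $u$ to $v$ |
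| $\mathcal N({}^{-1})$ | $P$ is a path from $u$ to $v$, with edges in either direction |
| $\mathcal N(\pi,{}^{-1})$ | $P$ is a tree |
| $\mathcal N(\cap,{}^{-1})$ | $P$ is connected, and $P$ plus an edge $uv$ has treewidth at most 2 |

These correspondences are standard. The first three follow by induction, and for the last see [9].

We also use the last two rows in the presence of $\bar\pi$. Regard the outermost coprojections of an expression as labels, and contract the edges that carry them. Both classes of patterns are closed under contraction. So the expression is a finite union of patterns whose nodes carry tests $\bar\pi_1(f)$, where $f$ has smaller nesting depth of coprojections. Conversely, a pattern whose nodes carry tests is expressible, because the tests can be attached as pendant edges.

### 3.3 Frames and networks

This subsection is used only in Section 5.2. The boolean queries of a language with $\mathit{di}$ are closed under disjunction, and under conjunction by means of $e_1\circ\top\circ e_2$. If $\bar\pi$ is also available, they are closed under negation by means of $\bar\pi_1(\top\circ e)$. Recall that $\mathcal N(\cap,\mathit{di})$ expresses the projections.

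A *frame* is a list $\Gamma_1,\dots,\Gamma_m$ of disjoint finite abelian groups. A graph is *on the frame* if its node set is $\bigcup_i\Gamma_i$ and, for all $i$ and $g\in\Gamma_i$, it has a label $C_{i,g}$ interpreted as $\{(x,x+g)\mid x\in\Gamma_i\}$. Its other labels are unrestricted. Over a given vocabulary there are finitely many graphs on the frame. A graph isomorphic to one of them is *framed*.

**Lemma 3.5.** *For each frame there are boolean queries $\alpha$ and $\beta$ in $\mathcal N(\cap,\mathit{di})$ such that a graph is framed if and only if it satisfies $\alpha\wedge\neg\beta$.*

*Proof.* Let $\alpha$ state that, for every $i$, the expression
$$\bigcap_{g,h\in\Gamma_i}\pi_1\big((C_{i,g}\circ C_{i,h})\cap C_{i,g+h}\big)$$
is nonempty. Let $\beta$ state that one of the following is nonempty:

1. $C_{i,g}\cap(C_{i,g}\circ\mathit{di})$;
2. $C_{i,g}\cap C_{i,h}$, where $g\ne h$;
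3. $C_{j,0}\circ C_{i,g}$, where $j\ne i$;
4. $\bigcap_i\big(\top\circ\bigcap_{g\in\Gamma_i}(C_{i,g}\circ\mathit{di})\big)$.

Framed graphs satisfy $\alpha\wedge\neg\beta$. Conversely, assume $\alpha\wedge\neg\beta$ and let $x_i$ witness the $i$th part of $\alpha$. By (1), each $C_{i,g}$ is a partial function. Let $y_{i,g}$ be its value at $x_i$. Then $C_{i,h}$ maps $y_{i,g}$ to $y_{i,g+h}$. The nodes $y_{i,g}$ are distinct by (2) and (3), and there are no other nodes by (4). There are no other $C$-edges by (1) and (3). ∎

The next notion is a directed form of path consistency, which corresponds to the existential three-pebble game [15].

**Definition 3.6.** Let $B$ and $B'$ be graphs on a frame, over the same vocabulary. A *network from $B$ to $B'$* is a family of nonempty sets $Z_{ij}\subseteq\Gamma_i\times\Gamma_j$ such that, for all $i,j,k$:

- **(N1)** $Z_{ii}\subseteq\mathit{id}$;
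- **(N2)** for each label $R$, each $(g,h)\in Z_{ij}$ and each $(x,y)\in\Gamma_i\times\Gamma_j$, if $(x,y)\in B(R)$ then $(x+g,y+h)\in B'(R)$;
- **(N3)** $Z_{ij}\subseteq Z_{ik}\circ Z_{kj}$.

A *solution* is a tuple $(g_1,\dots,g_m)$ with $(g_i,g_j)\in Z_{ij}$ for all $i,j$.

By (N1) and (N3), if $(g,h)\in Z_{ij}$ then $(g,g)\in Z_{ii}$ and $(h,h)\in Z_{jj}$. Given a solution, translating each $\Gamma_i$ by $g_i$ is a bijective homomorphism $B\to B'$.

**Lemma 3.7.** *For each graph $B$ on a frame there is a boolean query $\chi_B$ in $\mathcal N(\cap,\mathit{di})$, true in $B$, with the following property. If $\chi_B$ is true in a graph $B'$ on the frame over the same vocabulary, then there is a network from $B$ to $B'$.*

*Proof.* Write $0_i$ for the zero of $\Gamma_i$. Consider the expressions of $\mathcal N(\cap,\mathit{di})$ whose value on $B$ contains $(0_i,0_j)$. They include $C_{i,0}\circ\top\circ C_{j,0}$ and are closed under intersection. There are finitely many graphs on the frame, all finite. So one of these expressions, $f_{ij}$, is contained in all the others on all these graphs. Let $\chi_B$ state that every $f_{ij}$ is nonempty, and put $Z_{ij}=f_{ij}(B')$.

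The expression $f_{ik}\circ f_{kj}$ contains $(0_i,0_j)$ on $B$, which gives (N3). If $(x,y)\in B(R)$, then so does $C_{i,x}\circ R\circ C_{j,-y}$, which gives (N2). Finally, (N1) follows from (N2) for the label $C_{i,0}$. ∎

**Lemma 3.8.** *Let $Z$ be a network with $Z_{ji}=Z_{ij}^{-1}$ for all $i,j$. Then (N2) holds for every expression of $\mathcal N(\cap,{}^{-1},\mathit{di})$ in place of $R$. If (N2) holds as an equivalence for all labels, then it holds as an equivalence for all expressions of the calculus of relations.*

*Proof.* Use induction on expressions. Condition (N1) handles $\mathit{id}$ and $\mathit{di}$, symmetry handles converse, and the set operations are immediate. For a composition through a node of $\Gamma_k$, choose $l$ with $(g,l)\in Z_{ik}$ and $(l,h)\in Z_{kj}$. Translate the intermediate node by $l$, or by $-l$ for the reverse implication. ∎

## 4 Languages without diversity

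This section determines the eliminable operators when diversity is absent.

**Theorem 4.1.** *Let $\mathit{di}\notin F$. Put $F^\sharp=F\cup\{{}^{-1}\}$ if $\pi\in\overline F$ and $\cap\notin\overline F$, and $F^\sharp=F$ otherwise. Over the class of all graphs, finite or infinite, an operator is eliminable over $\mathcal N(F)$ if and only if it is expressible in $\mathcal N(F^\sharp)$.*

We show in four groups that the languages other than $\mathcal N(\pi)$ and $\mathcal N(\bar\pi)$ are maximal. The theorem is then deduced in Section 4.5.

### 4.1 Languages described by patterns

**Proposition 4.2.** *The languages $\mathcal N$, $\mathcal N({}^{-1})$, $\mathcal N(\pi,{}^{-1})$ and $\mathcal N(\cap,{}^{-1})$ are maximal.*

*Proof.* Let $O$ be eliminable. Nonemptiness of $S\circ O\circ T$ is preserved under homomorphisms, and hence so is $O$. Let $e$ be an expression of the language that is boolean equivalent to $S\circ O\circ T$ in the first three cases, and to $O\cap U$ in the last. Write $e$ as a finite union of patterns.

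Let $(a,b)\in O(G)$. Expand $G$ by $S=\{(a,a)\}$, $T=\{(b,b)\}$ and $U=\{(a,b)\}$. The graph $P$ of some pattern of $e$ has a homomorphism $h$ into this expansion. Since $e(P)\neq\emptyset$, there is a pair $(u,v)\in O(P)$ such that an $S$-edge enters $u$ and a $T$-edge leaves $v$, or, in the last case, such that $(u,v)$ is a $U$-edge. Thus $h(u)=a$ and $h(v)=b$.

Keep only the $\bar R$-edges of $P$, and let $P'$ be the component of $u$. By locality, $v$ lies in $P'$ and $(u,v)\in O(P')$. So the pattern $(P',u,v)$ is contained in $O$ on every graph, and it returns $(a,b)$ on $G$.

This pattern is of the kind required by Lemma 3.4. In the first two cases, $P'$ is the subpath lying between the $S$-edge and the $T$-edge. In the third it is a tree. In the fourth, $P'$ plus the edge $uv$ is a subgraph of $P$. Only finitely many patterns $(P',u,v)$ can arise from $e$, and their union is $O$. ∎

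### 4.2 Languages with coprojection and converse

**Proposition 4.3.** *The languages $\mathcal N(\bar\pi,{}^{-1})$ and $\mathcal N(\cap,\bar\pi,{}^{-1})$ are maximal.*

*Proof.* Let $\mathcal N(F)$ be one of them, let $O$ be eliminable over it, and write $G$ for $G_*$. The *type* of a node of $G$ is the set of tests of $\mathcal N(F)$ over $\bar R$ that hold at it. Tests can be complemented, so a node satisfying all tests in a type has that type.

Suppose that a type is assigned to each node of a graph over $\bar R$. A *placement* of this graph is a homomorphism into $G$ that respects types. A *piece* is a finite such graph, not necessarily connected, that has a placement and is a forest (if $\cap\notin F$) or has treewidth at most 2 (if $\cap\in F$). We first observe:

(∗) If $p$ is a node of a piece and $x\in V(G)$ has the type of $p$, then some placement sends $p$ to $x$.

Outside the component of $p$, keep any placement. For each node of that component, choose finitely many tests from its type. By Section 3.2, there is a test stating that the component has a homomorphism that satisfies the chosen tests and sends $p$ to the current node. This test is in the type of $p$, so it holds at $x$. Saturation now gives (∗).

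Build a graph $W$ in $\omega$ rounds, starting from a single node with the type of some node of $G$. At each node $w$ created in the previous round, for each piece $P$ and each $p\in P$ with the type of $w$, attach $|V(G)|$ fresh copies of $P$ by identifying $p$ with $w$. Call these copies *blocks*. Nodes and blocks form a tree under incidence.

A *cover* is a placement $h$ of $W$ such that, for all $w$, $P$ and $p$, every placement of $P$ sending $p$ to $h(w)$ is the restriction of $h$ to a copy of $(P,p)$ attached at $w$.

Every placement of a finite set of blocks that is connected in the tree extends to a cover. To see this, work outward through the tree. Once $w$ is placed, use (∗) to place the block in which $w$ was created, if this is still needed. For each $(P,p)$, all but finitely many copies attached at $w$ are still unplaced. Distribute over them all placements that send $p$ to $h(w)$. There is at least one such placement by (∗), and there are at most $|V(G)|$.

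Let $h$ be a cover. Expand $G$ by relations $S,T\subseteq\mathit{id}$ and, if $\cap\in F$, by an arbitrary relation $U$. In $W$, let $S$ and $T$ hold at $w$ when they hold at $h(w)$. Let $(u,v)$ be a $U$-edge when $(h(u),h(v))$ is one and $u,v$ lie in a block whose treewidth remains at most 2 on adding the edge $uv$.

*Claim. The same expressions of $\mathcal N(F)$ are nonempty on the two expansions.*

We show that $\pi_1(f)$ holds at $w$ if and only if it holds at $h(w)$, by induction on the nesting depth of coprojections in $f$. Write $f$ as a union of patterns with tests at the nodes, contracting the $S$- and $T$-edges as well. By induction, $h$ preserves and reflects these tests. A match of a pattern in $W$ therefore composes with $h$ to a match in $G$. Conversely, take a match in $G$ that sends the first distinguished node to $h(w)$. Delete the $U$-edges of the pattern and give each node the type of its image. The result is a piece, so the match lifts to a block at $w$. The deleted edges are $U$-edges of $W$ by definition. Finally, $h$ is onto, because pieces may consist of two isolated nodes. This proves the claim.

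By eliminability, the claim also applies to $S\circ O\circ T$ and, if $\cap\in F$, to $O\cap U$. Taking singletons for $S$ and $T$ in $G$ shows that every cover maps $O(W)$ into $O(G)$.

Now let $(a,b)\in O(G)$ and fix a cover $h$. If $\cap\notin F$, the query $S\circ O\circ T$ yields a pair $(u,v)\in O(W)$ that $h$ maps to $(a,b)$. Let $P$ be the union of a finite set of blocks, connected in the tree, that contains $u$ and $v$. It is a forest. If $\cap\in F$, the query $O\cap U$ with $G(U)=\{(a,b)\}$ yields such a pair inside a block $P$, where $P$ plus $uv$ has treewidth at most 2.

By locality, $u$ and $v$ are connected in $W$. They are then in one component $P'$ of $P$, since a path leaving $P$ must return through the same node. Every placement of $P'$ extends to $P$, and then to a cover, so it sends $(u,v)$ into $O(G)$. By saturation, finitely many tests from the types in $P'$ already guarantee this. The pattern $(P',u,v)$ with these tests is an expression $f$ with $(a,b)\in f(G)\subseteq O(G)$. Lemma 3.3 applies. ∎

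### 4.3 Languages with intersection and without converse

**Proposition 4.4.** *If $\cap\in\overline F$ and $F$ contains neither converse nor diversity, then $\mathcal N(F)$ is maximal.*

*Proof.* We may assume $F=\overline F$. Let $O$ be eliminable, and let $e\in\mathcal N(F)$ be boolean equivalent to $(S\circ O\circ T)\cap U$. Put $V=V(G_0)$.

For $X\subseteq V^2$, define a graph on $\{1,2,3\}\times V$ as follows. Its middle layer is a copy of $G_0$. It has $S$-edges from $(1,v)$ to $(2,v)$ and $T$-edges from $(2,v)$ to $(3,v)$. It has a $U$-edge from $(1,x)$ to $(3,y)$ for each $(x,y)\in X$. Call the nodes of layer 1 *sources* and those of layer 3 *sinks*.

Let $H_X$ be the following tree of copies of this graph. Start with one copy. At each new source, for each $v\in V$, attach a fresh copy by its node $(1,v)$. Do the same at each new sink with $(3,v)$, and repeat for $\omega$ rounds. Two copies share at most one node, and every directed path stays within one copy. By locality,
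$$e(H_X)\ne\emptyset\iff X\cap O(G_0)\ne\emptyset.\tag{1}$$

To each subexpression $f$ of $e$ we assign terms $f_{ij}$, for $1\le i\le j\le3$, which are evaluated on $G_0$. They describe $f$ in the sense that $f(H_X)$ consists of the pairs $((i,x),(j,y))$ with $(x,y)\in f_{ij}$, taken in all copies. The terms have the following forms:

- $f_{11}$ and $f_{33}$ are $\emptyset$ or $\mathit{id}$;
- $f_{12}$, $f_{22}$ and $f_{23}$ are expressions of $\mathcal N(F)$ over $\bar R$;
- the *corner* $f_{13}$ is built from $X$ and such expressions by $\cup$, $\cap$ and, if it is in $F$, difference.

For labels and constants the terms are clear. Set operations act entrywise. Composition is matrix multiplication, in which a corner is composed only with $\emptyset$ or $\mathit{id}$. For $\pi_1(f)$, the off-diagonal entries are empty, the $33$-entry is $f_{33}$, and the $22$-entry is $\pi_1(f_{22}\cup f_{23})$. The $11$-entry is $\mathit{id}$ if $f_{11}\cup f_{12}\cup f_{13}$ is nonempty, and $\emptyset$ otherwise. This is correct because, for each $v$, every source is the node $(1,v)$ of some copy. The second projection is symmetric. For coprojections, complement the diagonal entries of the projection.

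The choice of these terms depends on $X$ only through which corners are empty.

Take $X_0=V^2-O(G_0)$. Let $\Phi$ be the finite set of expressions over $\bar R$ from which the corners for $X_0$ are built. For $p\in V^2$, let $\Phi(p)$ consist of those that contain $p$. Whether $p$ belongs to a corner depends only on $\Phi(p)$ and on whether $p\in X$. If difference is not in $F$, this dependence is monotone.

We claim that there are no $p\in O(G_0)$ and $q\in X_0$ with $\Phi(p)=\Phi(q)$, nor, if difference is not in $F$, with $\Phi(p)\subseteq\Phi(q)$. Suppose otherwise, and put $X_1=X_0\cup\{p\}$. Passing from $X_0$ to $X_1$ can change the value of a corner term only at $p$. If $p$ belongs to it for $X_1$, then $q$ belongs to it for $X_0$. If $p$ belongs to it for $X_0$, then the twin of $p$ in the other half of $G_0$ belongs to it for $X_1$. So the same corner terms are empty for both sets. By induction on subexpressions, the same terms describe $e(H_{X_0})$ and $e(H_{X_1})$. The first relation is empty by (1), so the second is too. This contradicts (1) and proves the claim.

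Hence $O(G_0)$ is the union, over $p\in O(G_0)$, of the finitely many relations
$$\bigcap\Phi(p)-\bigcup\big(\Phi-\Phi(p)\big),$$
where the subtraction is omitted if difference is not in $F$. No $\Phi(p)$ here is empty. Indeed, a pair $q$ of nodes from different components has $\Phi(q)=\emptyset$ and lies in $X_0$. So the union is an expression of $\mathcal N(F)$, and Lemma 3.3 applies. ∎

### 4.4 The language with difference and converse

**Proposition 4.5.** *The language $\mathcal N(-,{}^{-1})$ is maximal.*

*Proof.* Let $O$ be eliminable and write $G$ for $G_*$. Consider the pairs of nodes that lie within one component of $G$. These are exactly the pairs that belong to some expression, and they include all pairs in $O(G)$. For such pairs, write $(x,y)\equiv(x',y')$ if they belong to the same expressions. This relation respects reversal of pairs, and it has the following property.

(†) If $(x,y)\equiv(x',y')$ and $z$ is in the component of $x$, then some $z'$ satisfies $(x,z)\equiv(x',z')$ and $(z,y)\equiv(z',y')$.

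Indeed, if $(x,z)\in f$ and $(z,y)\in g$, then $(x',y')\in f\circ g$. By intersection and saturation, a single $z'$ works for all such $f$ and $g$. Difference then turns the resulting inclusions of types into equalities.

By saturation and Lemma 3.3, it suffices to show that $O(G)$ is a union of $\equiv$-classes. Suppose instead that $(a,b)\equiv(a',b')$, with $(a,b)\in O(G)$ and $(a',b')\notin O(G)$.

We build graphs from disjoint copies of components of $G$, called *blocks*, and edges with a fresh label $E$, called *links*. Links join distinct blocks, and there is at most one link between two blocks. A *triangle* consists of three pairwise linked blocks. We require every triangle to be cyclically oriented. In each of its blocks, the entry node and the exit node form a pair, called a *passage*. We require every passage to be equivalent to $(a,b)$.

A *step* adds one fresh block with at most two links to existing blocks, subject to these requirements. If the step creates a triangle, the passage in the new block must be the copy of $(a',b')$. A *round* performs all possible steps simultaneously. Let $H'$ result from $\omega$ rounds starting with no blocks. Let $H$ result from $\omega$ rounds starting with one triangle whose three passages are copies of $(a,b)$.

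By locality, $O$ is evaluated in each block as it is in $G$. Thus
$$(O\circ E)^3\cap\mathit{id}$$
is nonempty exactly when some triangle has all three passages in $O$. This holds in $H$. It fails in $H'$, where the youngest block of each triangle has passage $(a',b')$. We obtain a contradiction by showing that no expression of the calculus distinguishes $H$ from $H'$.

Relate a pair $(x,y)$ of $H$ to a pair $(x',y')$ of $H'$ in each of the following cases.

1. Each pair lies within a block, and $(x,y)\equiv(x',y')$.
2. The blocks of $x$ and $y$ are linked, at nodes $u$ and $v$ respectively. Those of $x'$ and $y'$ are linked in the same direction, at $u'$ and $v'$. Moreover, $(x,u)\equiv(x',u')$ and $(y,v)\equiv(y',v')$.
3. Each pair lies in two distinct unlinked blocks, $(x,x)\equiv(x',x')$, and $(y,y)\equiv(y',y')$.

Related pairs agree on equality and on all labels, and their reversals are related. Given related pairs and a node $z$ of $H$, we find $z'$ such that $(x,z)$ is related to $(x',z')$ and $(z,y)$ to $(z',y')$.

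If $z$ is in the block of $x$, apply (†) to $(x,y)$, $(x,u)$ or $(x,x)$, according to the case. The block of $y$ is handled symmetrically.

Otherwise $z$ lies in another block $B$. If $B$ is linked to a node $p$ in the block of $x$, apply (†) to the same pair as before to choose a matching node $p'$. In cases 2 and 3, do likewise for a link to the block of $y$. We want a fresh block of $H'$ with the corresponding links to the chosen nodes, and with no other link to the blocks of $x'$ and $y'$.

If these links create no triangle, some step has added a copy of $B$ in this way, and $z'$ is the copy of $z$. If they do create one, we are in case 2, and $B$ forms a triangle with the blocks of $x$ and $y$. Our choices by (†) ensure that the two passages in the blocks of $x'$ and $y'$ are equivalent to $(a,b)$. Hence some step has completed the triangle by a block with passage $(a',b')$. The passage in $B$ is equivalent to $(a',b')$, so (†) provides $z'$ in that block.

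The same argument works from $H'$ to $H$. By induction on expressions, related pairs belong to the same expressions. Both graphs contain a copy of every component of $G$. So each diagonal pair on either side is related to some pair on the other, and by the extension property just proved, so is every pair. The same expressions are therefore nonempty on $H$ and $H'$. ∎

### 4.5 Combining the cases

*Proof of Theorem 4.1.* The "if" direction follows from Proposition 2.2. Propositions 4.2–4.5 give the other direction for twelve of the fourteen languages. Let $\mathcal N(F)$ be $\mathcal N(\pi)$ or $\mathcal N(\bar\pi)$, and let $O$ be eliminable over it. By Proposition 2.2 and Lemma 3.1, converse and $O$ can be eliminated together. So $O$ is eliminable over $\mathcal N(F^\sharp)$, which is maximal. ∎

## 5 Languages with diversity

With diversity, converse never accounts for all eliminable operators.

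**Theorem 5.1.** *If $\mathit{di}\in F$, then some first-order definable operator is eliminable over $\mathcal N(F)$ but is not expressible in $\mathcal N(F\cup\{{}^{-1}\})$, even on finite graphs.*

Definability is automatic by Lemma 3.2. We give four operators, two for the languages without intersection and two for those with intersection.

### 5.1 Languages without $\cap$

Let $\mathrm{ne}(R)$ be $\mathit{id}$ if $R$ is nonempty, and $\emptyset$ otherwise.

**Proposition 5.2.** *The operator $\mathrm{ne}$ is eliminable over $\mathcal N(\mathit{di})$ and over $\mathcal N({}^{-1},\mathit{di})$. It is not expressible in $\mathcal N({}^{-1},\mathit{di})$ on finite graphs.*

*Proof.* The relation $\mathrm{ne}(e)$ is its own converse and commutes with every relation. Also, $\mathrm{ne}$ distributes over union, and $\mathrm{ne}(\mathrm{ne}(e_1)\circ e_2)=\mathrm{ne}(e_1)\circ\mathrm{ne}(e_2)$. Every expression is therefore a union of expressions $\mathrm{ne}(e_1)\circ\dots\circ\mathrm{ne}(e_k)\circ e_0$ in which no $e_i$ contains $\mathrm{ne}$. Such an expression is boolean equivalent to $e_1\circ\top\circ\dots\circ e_k\circ\top\circ e_0$.

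Suppose that a union of words in $R$, $R^{-1}$ and $\mathit{di}$ expresses $\mathrm{ne}$. None of the words is empty, as an edgeless graph shows. Take a graph with three nodes and a single loop, and let $x$ be an isolated node. Some word returns $(x,x)$. It must have the form $\mathit{di}\circ w$, where $w$ returns $(y,x)$ for some $y\ne x$. Then it also returns $(z,x)$ for the third node $z$, a contradiction. ∎

Next, let $R\sqcap S=\mathit{di}\cup(R\cap S)$. Its elimination rests on a familiar fact from modal logic: diversity lets a test act as the name of a node [13].

**Proposition 5.3.** *If $\mathit{di},\pi\in\overline F$ and $\cap\notin\overline F$, then $\sqcap$ is eliminable over $\mathcal N(F)$. It is not expressible in $\mathcal N(\bar\pi,{}^{-1},\mathit{di})$ on finite graphs.*

*Proof.* We show by induction on $e\in\mathcal N(F\cup\{\sqcap\})$ that $\pi_1(e\circ t)$ and $\pi_2(t\circ e)$ are expressible in $\mathcal N(F)$ for every test $t$ of $\mathcal N(F)$. Taking $t=\mathit{id}$ then gives eliminability.

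Labels and constants need no argument. A projection or coprojection of $e'$ is itself expressible, by the hypothesis for $e'$ with $t=\mathit{id}$ and the identity $\bar\pi_i(e')=\bar\pi_1(\pi_i(e'))$. The other cases follow from these identities and their mirror images:
$$\begin{aligned}
\pi_1((e_1\cup e_2)\circ t)&=\pi_1(e_1\circ t)\cup\pi_1(e_2\circ t),\\
\pi_1(e_1\circ e_2\circ t)&=\pi_1(e_1\circ\pi_1(e_2\circ t)),\\
\pi_1(e_1^{-1}\circ t)&=\pi_2(t\circ e_1),\\
\pi_1((e_1\sqcap e_2)\circ t)&=\pi_1(\mathit{di}\circ t)\cup\big(\pi_1(e_1\circ t)\circ\pi_1(e_2\circ t)\big).
\end{aligned}$$
To check the last identity at a node $x$, note that both sides hold if $t$ holds at some other node. Otherwise, both sides say that $t$ holds at $x$ and that $(x,x)$ belongs to $e_1$ and to $e_2$.

For inexpressibility, consider the four graphs on three nodes in which each of $R$ and $S$ is $\mathit{id}$ or $\mathit{di}$. Every expression of $\mathcal N(\bar\pi,{}^{-1},\mathit{di})$ takes its values in $\{\emptyset,\mathit{id},\mathit{di},\top\}$. By induction, it is empty on all four graphs or on none. On these graphs we may therefore drop converse and replace each projection or coprojection by $\emptyset$ or $\mathit{id}$. This leaves a union of words in $R$, $S$ and $\mathit{di}$.

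A word avoids the diagonal exactly when one of its letters, and only one, has the value $\mathit{di}$. Now $R\sqcap S$ avoids the diagonal on three of the graphs. If a word in an expression for it has $r$, $s$ and $d$ occurrences of $R$, $S$ and $\mathit{di}$, then $r+d=s+d=r+s+d=1$. So the word is $\mathit{di}$, and the expression is wrong when $R=S=\mathit{id}$. ∎

### 5.2 Languages with $\cap$

We begin with the two monotone languages.

**Proposition 5.4.** *Some operator is eliminable over both $\mathcal N(\cap,\mathit{di})$ and $\mathcal N(\cap,{}^{-1},\mathit{di})$, and is not expressible in the latter on finite graphs.*

*Proof.* Take the frame in which $\Gamma_1,\Gamma_2,\Gamma_3$ are copies of $\mathbb Z_3$ and $\Gamma_4=\mathbb Z_7$, with one further label $E$. A *clique* consists of one node from each $\Gamma_i$, with $E$-edges in both directions between any two of them. A node of $\Gamma_4$ is *ambiguous* if, in some $\Gamma_i$ with $i\le3$, it has an $E$-successor and a different $E$-predecessor. This is expressed by the test
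$$t=C_{4,0}\cap\bigcup_{i\le3,\ g\ne0}E\circ C_{i,g}\circ E.$$
Put $t_i=C_{i,0}\circ\pi_1(E\circ t)$. With $\alpha,\beta$ from Lemma 3.5, let $\gamma$ state that $\beta$ holds or that
$$(t_1\circ E\circ t_2\circ E\circ t_3)\cap E$$
is nonempty. Call a graph *tame* if it satisfies $\alpha\wedge\neg\gamma$. Tame graphs are framed. Define
$$O(G)=\begin{cases}V(G)^2&\text{if $G$ satisfies $\gamma$},\\ \{(x,x)\mid x\text{ lies in a clique}\}&\text{if $G$ is tame},\\ \emptyset&\text{otherwise.}\end{cases}$$

*Claim. If the four zeros form a clique in $B$, and $B'$ is tame, then every network $Z$ from $B$ to $B'$ has a solution.*

By (N2), $Z_{ij}\subseteq B'(E)$ for $i\ne j$. Choose $(x_1,x_3)\in Z_{13}$, and then $x_2$ with $(x_1,x_2)\in Z_{12}$ and $(x_2,x_3)\in Z_{23}$. By (N3), there are nodes $y_i$ with $(x_i,y_i)\in Z_{i4}$. Since $\gamma$ fails in $B'$, one of $y_1,y_2,y_3$ is not ambiguous. Call it $g_4$.

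For $i\le3$, applying (N3) to $(g_4,g_4)$ gives $g_i$ with $(g_4,g_i)\in Z_{4i}$ and $(g_i,g_4)\in Z_{i4}$. As $g_4$ is not ambiguous, $g_i$ is its only $E$-successor in $\Gamma_i$. So $(g_4,g_j)\in Z_{4i}\circ Z_{ij}$ forces $(g_i,g_j)\in Z_{ij}$. This proves the claim.

*Elimination.* Let $e$ belong to either language. Let $\mathcal B$ be the finite set of tame graphs on the frame, over the vocabulary of $e[O]$, in which the zeros form a clique and $e[O]$ is nonempty. Reading expressions as boolean queries, we show that $e[O]$ is equivalent to
$$e[\emptyset]\ \vee\ \Big(e[\top]\wedge\Big(\gamma\vee\Big(\alpha\wedge\bigvee_{B\in\mathcal B}\chi_B\Big)\Big)\Big).\tag{2}$$

By monotonicity, $e[\emptyset]$ implies $e[O]$, which implies $e[\top]$. This settles the graphs that satisfy $\gamma$, and those that satisfy neither $\gamma$ nor $\alpha$.

Let $G$ be tame, and without loss of generality on the frame. If $e[O]$ holds and $G$ has no clique, then $e[\emptyset]$ holds. If $e[O]$ holds and $G$ has a clique, translating it to the zeros shows that $G$ is isomorphic to a member of $\mathcal B$. In both cases (2) holds. Conversely, suppose that $G$ satisfies $\chi_B$ for some $B\in\mathcal B$. Lemma 3.7 and the claim give a bijective homomorphism $B\to G$. It maps $O(B)$ into $O(G)$ and preserves $\mathit{di}$, so $e[O]$ holds in $G$. Hence $O$ is eliminable, by Lemma 3.1.

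*Inexpressibility.* Let $B$ be the graph on the frame whose only $E$-edges are those of the clique on the zeros. Define $B'$ on the frame, with $E$ symmetric, as follows.

- Nodes in different groups among $\Gamma_1,\Gamma_2,\Gamma_3$ are adjacent when their values in $\mathbb Z_3$ differ. This creates six triangles.
- The six nonzero nodes of $\Gamma_4$ are matched with these triangles, and each is adjacent to the three nodes of its triangle.
- The node $0_4$ is adjacent to the nodes of value $0$ or $1$ in $\Gamma_1,\Gamma_2,\Gamma_3$.

The graph $B$ has no ambiguous node. In $B'$ only $0_4$ is ambiguous, and each of the six triangles has a node of value $2$, which is not adjacent to $0_4$. So both graphs are tame, and $(0_4,0_4)$ lies in $O(B)$ but not in $O(B')$.

Put $Z_{ij}=B'(E)\cap(\Gamma_i\times\Gamma_j)$ for $i\neq j$, and let $Z_{ii}$ be the identity on $\Gamma_i$. Conditions (N1) and (N2) are clear. For (N3), every node has a neighbor in each other group, and every edge not incident with $0_4$ lies in a clique. The two ends of an edge between $0_4$ and a node of value $c$ have a common neighbor of value $1-c$ in each remaining group. Thus $Z$ is a symmetric network from $B$ to $B'$. By Lemma 3.8, an expression of $\mathcal N(\cap,{}^{-1},\mathit{di})$ that returns $(0_4,0_4)$ on $B$ also returns it on $B'$. ∎

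One operator serves the four remaining languages, including the full calculus.

**Proposition 5.5.** *Some operator is eliminable over every $\mathcal N(F)$ with $\cap,\bar\pi,\mathit{di}\in\overline F$, and is not expressible in the calculus of relations on finite graphs.*

We prepare the proof by constructing a graph $M$ with 32 nodes.

A *line* is a set $\{p,q,-p-q\}$, where $p,q\in\mathbb F_3^2$ are linearly independent. The eight nonzero vectors and the eight lines form the Möbius–Kantor configuration. Distinct lines share at most one vector. For a line $L$, put $L^0=L\cup\{0\}$. Define a partial operation $\oplus$ by
$$p\oplus0=0\oplus p=p,\qquad p\oplus p=0,\qquad p\oplus q=-p-q\quad\text{for independent }p,q.$$
It is undefined only when $q=-p\ne0$, and it makes each $L^0$ a Klein four-group.

A preorder $\to$ on $\mathbb F_3^2$ is *compatible* if $p\to q$ and $p'\to q'$ imply $p\oplus p'\to q\oplus q'$ whenever both sums are defined.

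**Lemma 5.6.** *A compatible preorder is either equality or the universal relation. Moreover, the incidence matrix of nonzero vectors and lines is invertible over $\mathbb F_2$.*

*Proof.* Let $p\to q$ with $p\ne q$. We may assume that $p\oplus q$ is defined. For if $q=-p$, choose $s$ independent of $p$ and pass to $p\oplus s\to q\oplus s$, where the vectors $-p-s$ and $p-s$ are independent.

Put $r=p\oplus q$, which is nonzero. Then $0=p\oplus p\to r\to q\oplus q=0$. So $r\sim0$, where $\sim$ is the compatible equivalence relation induced by $\to$.

Let $s$ be any of the six vectors independent of $r$. Then
$$s+r=(s+r)\oplus0\ \sim\ (s+r)\oplus r=r-s,$$
and therefore
$$s-r=s\oplus(s+r)\ \sim\ s\oplus(r-s)=-r.$$
As $s$ ranges over the six vectors, so does $s-r$. Hence all six are equivalent to $-r$. Finally, $0=s\oplus s\sim s\oplus(-r)=r-s$, and $r-s$ is one of the six. So all nine vectors are equivalent.

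For the second statement, let $u\colon\mathbb F_3^2\to\mathbb F_2$ vanish at $0$ and have sum zero on every line. The relation $u(p)=u(q)$ is a compatible preorder with at most two classes. It is thus universal, and $u=0$. ∎

For each line $L$, let $\Gamma_L$ be the group of homomorphisms from $(L^0,\oplus)$ to $\mathbb F_2$. Its four elements are the maps that vanish at $0$ and have sum zero on $L$. Every linear form on $\Gamma_L$ is evaluation at some $p\in L^0$.

Let $M$ be the graph on the frame $(\Gamma_L)_L$ with one further label $E$, interpreted as the union, over all lines $L$ and $K$, of the subgroups
$$E_{LK}=\{(g,h)\in\Gamma_L\times\Gamma_K\mid g\text{ and }h\text{ agree on }L\cap K\}.$$
An automorphism of $M$ translates each $\Gamma_L$ by some $g_L$, and these maps $g_L$ agree on common vectors. By Lemma 5.6 they are all zero. So $M$ has no nontrivial automorphism.

The next lemma applies to every *expansion* of $M$, that is, to $M$ with any additional relations on the same nodes.

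**Lemma 5.7.** *Let $B$ be an expansion of $M$, and let $B'$ be a graph on the frame over the same vocabulary. If there are networks from $B$ to $B'$ and from $B'$ to $B$, then $B\cong B'$.*

*Proof.* By (N2) in both directions, each label has equally many edges in $\Gamma_L\times\Gamma_K$ in the two graphs. A bijective homomorphism $B\to B'$ is therefore an isomorphism. It suffices to find a network from $B$ to $B'$ that has a solution.

Let $Y_{LK}$ be the set of all pairs $(g,h)$ satisfying (N2) for all labels. These are the translations of $\Gamma_L\times\Gamma_K$ that carry the edges of $B$ onto those of $B'$. So $Y_{LK}$ is a coset of the group of translations preserving the edges of $B$, and that group is a subgroup of $E_{LK}$.

Repeatedly replace $Y_{LK}$ by $Y_{LK}\cap(Y_{LJ}\circ Y_{JK})$, until nothing changes. The sets always contain the given network, and nonempty intersections and compositions of affine relations are affine. We end with a network $Z$ in which each $Z_{LK}$ is an affine subspace over $\mathbb F_2$, contained in a coset of $E_{LK}$.

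For $p\in L^0$ and $q\in K^0$, write $(L,p)\to(K,q)$ if $g(p)+h(q)$ is constant as $(g,h)$ ranges over $Z_{LK}$. By (N3), this relation is transitive, and the constants add. Since $Z_{LK}$ lies in a coset of $E_{LK}$, we have $(L,p)\to(K,p)$ for every $p\in L^0\cap K^0$. Call the corresponding constant $c_{LK}(p)$. It follows that $\to$ does not depend on the lines chosen, and so defines a preorder on $\mathbb F_3^2$. This preorder is compatible, because $g$ and $h$ are homomorphisms. Lemma 5.6 leaves two cases.

Suppose that $\to$ is universal. Then $p\to0$ for all $p$, so each $Z_{LL}$ is a single pair $(g_L,g_L)$. Each $Z_{LK}$ is then $\{(g_L,g_K)\}$, and we have a solution.

Suppose that $\to$ is equality. An affine subspace is defined by the linear forms that are constant on it, so
$$Z_{LK}=\{(g,h)\mid g(p)+h(p)=c_{LK}(p)\text{ for all }p\in L\cap K\}.$$
For each nonzero $p$, fix a line $J_p$ through $p$ and an unknown $u(p)\in\mathbb F_2$. Put $g_L(0)=0$ and
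$$g_L(p)=u(p)+c_{LJ_p}(p)\qquad(p\in L).$$
The conditions $g_L\in\Gamma_L$ are eight linear equations in $u$, whose matrix is the incidence matrix. They have a solution by Lemma 5.6. Since the constants add, $g_L(p)+g_K(p)=c_{LK}(p)$ for $p\in L\cap K$. Thus $(g_L)_L$ is a solution of $Z$. ∎

*Proof of Proposition 5.5.* If $G\cong M$, let $O(G)$ consist of the eight pairs that correspond to the pairs $(0_L,0_L)$ under the unique isomorphism. Otherwise, let $O(G)=\emptyset$.

*Elimination.* For an expansion $B$ of $M$, define
$$\delta_B=\alpha\wedge\neg\beta\wedge\chi_B\wedge\bigwedge\{\neg\chi_{B'}\mid\chi_{B'}\text{ is false in }B\},$$
where $B'$ ranges over the graphs on the frame with the vocabulary of $B$. This query is expressible in $\mathcal N(F)$ and is true in $B$. Any graph satisfying it is isomorphic to some $B'$ on the frame such that $\chi_B$ holds in $B'$ and $\chi_{B'}$ holds in $B$. By Lemmas 3.7 and 5.7, $B'\cong B$. So $\delta_B$ defines $B$ up to isomorphism.

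For $e\in\mathcal N(F)$, the boolean query $e[O]$ is now equivalent to
$$(\neg\delta_M\wedge e[\emptyset])\ \vee\ \bigvee_B\delta_B,$$
where $B$ ranges over the finitely many expansions of $M$ to the vocabulary of $e[O]$ on which $e[O]$ is nonempty. Lemma 3.1 gives eliminability.

*Inexpressibility.* The sets $E_{LK}$ form a symmetric network from $M$ to $M$. Condition (N1) is clear. Condition (N2) holds as an equivalence, for $E$ because the $E_{LK}$ are subgroups, and for the labels $C_{L,g}$ by (N1). Condition (N3) is trivial when the intermediate line is $L$ or $K$. Any other line $J$ meets $L\cup K$ in at most two vectors, and any values at two vectors of $J$ extend to an element of $\Gamma_J$.

By Lemma 3.8, an expression of the calculus that returns $(0_L,0_L)$ on $M$ returns $(g,g)$ for every $g\in\Gamma_L$. It therefore differs from $O$. ∎

*Proof of Theorem 5.1.* If $\cap\notin\overline F$, use Proposition 5.3 when $\pi\in\overline F$ and Proposition 5.2 otherwise. If $\cap\in\overline F$, use Proposition 5.5 when $\bar\pi\in\overline F$. Otherwise the language is $\mathcal N(\cap,\mathit{di})$ or $\mathcal N(\cap,{}^{-1},\mathit{di})$, and Proposition 5.4 applies. ∎

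A first-order definition of the nodes selected by the last operator is the formula $\varphi(x)$ announced in the Introduction. Since converse is not expressible in $\mathcal N(\pi)$ or $\mathcal N(\bar\pi)$ [10, Theorem 5.2], the two theorems also decide maximality for every language.

**Corollary 5.8.** *Over the class of all graphs, exactly 12 of the 26 languages are maximal. They are the languages without diversity other than $\mathcal N(\pi)$ and $\mathcal N(\bar\pi)$.*

## 6 Further research

The proof of Theorem 4.1 uses infinite graphs. We leave open whether the theorem remains true when eliminability and expressibility are both restricted to finite graphs. Van Benthem's safety theorem does hold in the finite [5], but the construction of Section 4.4 would need a finite replacement.

For the languages with diversity, we have found new eliminable operators but have not described all of them. In particular, we do not know whether finitely many operators generate all operators eliminable over the calculus of relations.

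Finally, the operators of Section 5.2 inspect the whole node set, and the one for the full calculus is nonempty on only one graph up to isomorphism. Is there an eliminable but inexpressible operator for the calculus that is domain independent, in the sense of [4]? Is there one that differs from every expression on arbitrarily large graphs?
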